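\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lem}{\sc Lemma}[section]
\newtheorem{thm}[lem]{\sc Theorem}
\newtheorem{cor}[lem]{\sc Corollary}
\newtheorem{assum}{\bf Assumption}[section]
\newtheorem{rmk}{\bf Remark}[section]
\newtheorem{defn}{\sc Definition}[section]

\newcommand{\QED}{\hfill~\rule[-1pt]{5pt}{5pt}\par\medskip}
\newenvironment{pf}{{\it Proof:\ }}{}
\newcommand{\Item}[2]{\par\smallskip\noindent\textsc{Item~#1}: #2.}
\newcommand{\p}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\upow}{\overline{\pi}}
\newcommand{\lpow}{\underline{\pi}}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\Ric}{Ric}
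\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Adaptive Control Design with Limited Model Information for Drifting Plants: Sharp Orders of the Competitive Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Farokhi and Johansson showed that adaptive subcontrollers with limited model information achieve competitive ratio one for almost every time-invariant linear plant, whatever the design graph. We extend this theorem to plants that keep changing. The plant moves in a compact set of controllable and observable models, the noise is white and Gaussian, and the cost is an ergodic quadratic mean. The subcontrollers see the state but not each other's inputs. If the change per step is bounded by a known sequence that tends to zero, ratio one remains achievable. If it is bounded by a known small number $\varepsilon$, the ratio $1+O(\varepsilon^{2/5})$ is achievable for every design graph. This improves to $1+O(\varepsilon^{2/3})$ if each subsystem model is known to some subcontroller and each subcontroller has a nonzero input matrix. When the set of models has nonempty interior, both exponents are optimal: the first for every design graph that leaves some subsystem unknown to all, the second for every other incomplete design graph. The results extend to any concave modulus of continuity for the drift.
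\end{abstract}

\section{Introduction}
In a power grid or a vehicle platoon, the operator of a subsystem may have an accurate model of that subsystem and little knowledge of the others. The models also change, as loads, temperatures and road conditions do. A subcontroller that has once learned the rest of the network therefore has to keep learning it. We ask how much this costs, and how much of the cost is saved by local model information.

Langbort and Delvenne~\cite{LD} measured the price of limited model information by the competitive ratio, which compares a design with the optimal design based on the whole model. For linear time-invariant controllers this ratio can be bounded away from one~\cite{LD,FLJ}. Building on the cost-biased estimator of Campi and Kumar~\cite{CK}, Farokhi and Johansson~\cite{FJ} proved that adaptive controllers attain the optimal ergodic cost for almost every plant in a compact set. Their theorem holds for any design graph, that is, for any assignment of subsystem models to subcontrollers.

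For a constant plant and a single controller, much more is now known. The structural assumptions have been weakened~\cite{LZ}. The optimal regret over $T$ steps is of order $\sqrt T$~\cite{SF}, which is attained almost surely up to logarithms~\cite{LM}. Partial knowledge of the model can make the regret logarithmic~\cite{CCK,ZS,Liu}. For changing plants, the closest work is that of Luo, Gupta and Kolar~\cite{LGK}. They consider one controller that has no model information but is supplied with stabilizing gains. They show that the optimal regret is $V^{2/5}T^{3/5}$ up to logarithms, where $V$ is the total variation of the plant. A drift of $\varepsilon$ per step thus costs about $\varepsilon^{2/5}$ per step. Limited model information with parameters drawn independently at each step is studied in~\cite{FJ2}; in that setting the past says nothing about the current parameters.

In this paper, we extend the theorem of~\cite{FJ} to plants that drift in a compact set of controllable and observable models, under a known bound on the drift. We keep ratio one when the drift vanishes asymptotically, which contains the result of~\cite{FJ}. When the drift persists, the design graph matters again. Call the graph \emph{covering} if each subsystem model is known to at least one subcontroller. Suppose that the model set has nonempty interior and that no subcontroller has a zero input matrix. For a small drift of $\varepsilon$ per step, we prove that the best competitive ratio exceeds one by the following amounts.
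\begin{center}
\begin{tabular}{l|cc}
Design graph & Inputs hidden & Inputs observed\\ \hline
complete & $O(\varepsilon^2)$ & $O(\varepsilon^2)$\\
covering, not complete & $\Theta(\varepsilon^{2/3})$ & $O(\varepsilon^2)$\\
not covering & $\Theta(\varepsilon^{2/5})$ & $\Theta(\varepsilon^{2/5})$
\end{tabular}
\end{center}
The last column is the information pattern of~\cite{FJ}, in which the inputs form a noiseless channel between the subcontrollers. Our main design uses the state alone, so it is admissible in both columns. The $O(\varepsilon^2)$ entries are elementary.

To our knowledge, the exponent $2/3$ and this classification are new. They show that purely local model information beats the best order available without model information. The exponent $2/5$ is due to~\cite{LGK}. In that regime we remove the logarithmic factors and the supplied stabilizing gains, and we bound the ergodic cost almost surely. On the other hand,~\cite{LGK} allows large jumps and does not need to know $V$, so its result is not contained in ours.

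Several ingredients are borrowed. Identification by large pulses follows Chen and Hazan~\cite{CH}. Transmitting the receiver's current error is the idea of Schalkwijk and Kailath~\cite{SK}. Communication through a known linear plant is studied by Chen and G\"und\"uz~\cite{CG1,CG2}; here the channel is itself unknown and drifting, and the message is its own description. The lower bounds combine a hypercube construction of Assouad type with a change of measure, and use the closed-loop invisible perturbations of~\cite{SF,ZS}.

Section~\ref{sec:PF} formulates the problem. Section~\ref{sec:results} gives the design and the upper and lower bounds. Section~\ref{sec:example} treats the platoon of~\cite{FJ}, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $Z^\dagger$ for the pseudoinverse, and $e_q$ for the $q$th unit vector. The function $\sat$ clips a number to $[-1,1]$. For a sequence $y$, put
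$$
\|y\|_T^2=\sum_{k<T}|y(k)|^2,\qquad \upow(y)=\limsup_{T\to\infty}\frac{\|y\|_T^2}{T},\qquad \lpow(y)=\liminf_{T\to\infty}\frac{\|y\|_T^2}{T}.
$$
The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the dimensions, the weights and the model set $\p$ introduced below, and in Theorem~\ref{thm:lower} also on the chosen perturbation.

Fix weights $Q\geq0$ and $R>0$. A model $P=(A,B)$ is identified with the matrix $[A\;B]$. For $X\ge 0$, let
$$
\Ric_P(X)=Q+A^\top XA-A^\top XB(R+B^\top XB)^{-1}B^\top XA .
$$
Call $P$ \emph{regular} if $(A,B)$ is controllable and $(A,Q^{1/2})$ is observable. Then $\Ric_P$ has a unique positive definite fixed point $\bX(P)$. We set
$$
\bL(P)=-(R+B^\top\bX(P)B)^{-1}B^\top\bX(P)A,\qquad \bF(P)=A+B\bL(P).
$$
The matrix $\bF(P)$ is stable. By the implicit function theorem, $\bX$, $\bL$ and $\bF$ are smooth on the open set of regular models.

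We use the martingale strong law~\cite[Theorem~2.18]{HH}: if $\mu(k)$ are martingale differences with conditional variances $v(k)$, then $T^{-1}\sum_{k<T}\mu(k)\to0$ almost surely on the event $\{\sum_{k\ge1} v(k)/k^2<\infty\}$. By localization, it suffices that the conditional variances be finite.

\section{Problem Formulation}\label{sec:PF}
\subsection{Plant Model}
The plant consists of $N$ subsystems with states $x_i\in\mathbb{R}^{n_i}$ and inputs $u_i\in\mathbb{R}^{m_i}$. Stacking these into $x\in\mathbb{R}^n$ and $u\in\mathbb{R}^m$, we have
\begin{equation}\label{eq:plant}
x(k+1)=A(k)x(k)+B(k)u(k)+w(k),\qquad x(0)=0,
\end{equation}
where the $w(k)$ are independent standard Gaussian vectors. Let $\F_k$ be generated by $w(0),\dots,w(k-1)$, and let $z(k)$ stack $x(k)$ and $u(k)$. The models $P(k)=[A(k)\;B(k)]$ form a deterministic \emph{trajectory} in a set $\p$. The model of subsystem $j$ is the $j$th block row of $P(k)$. A plant graph, as in~\cite{FJ}, prescribes zero blocks of the matrices in $\p$ and needs no separate treatment.

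\begin{assum}\label{asm:1}
The set $\p$ is compact and all its elements are regular.
\end{assum}

The next assumption is needed only when the subcontrollers signal to each other.

\begin{assum}\label{asm:2}
For every $(A,B)\in\p$ and every $i$, the block column of $B$ that multiplies $u_i$ is nonzero.
\end{assum}

A \emph{modulus} is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. Let $\mathcal{T}_\omega$ be the set of trajectories in $\p$ such that
$$
\|P(k)-P(l)\|\leq\omega(|k-l|)\qquad\mbox{for all }k,l.
$$
For $p\in\{2,4\}$, let $\sigma_p=\sigma_p(\omega)$ be the unique positive solution of
\begin{equation}\label{eq:sigma}
\omega(\sigma^{-p})=\sigma .
\end{equation}
If $\sigma_4\le1$, then $\omega(1)\le\sigma_2\le\sigma_4$. For $\omega(t)=(\varepsilon t)^\beta$ with $0<\beta\le1$, we get
$$
\sigma_2^2=\varepsilon^{2\beta/(2\beta+1)},\qquad \sigma_4^2=\varepsilon^{2\beta/(4\beta+1)}.
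$$
A drift of $\varepsilon$ per step is the case $\beta=1$.

\subsection{Adaptive Controller}
A controller $\mathbf{K}$ chooses $u(k)$ as a Borel function of $x(0),\dots,x(k)$. Subcontroller $i$ chooses the block $u_i(k)$. For a gain $L\in\mathbb{R}^{m\times n}$, we denote the corresponding block row by $\bT_iL$. Unless we say that inputs are observed, subcontroller $i$ does not see $u_j$ for $j\neq i$.

\subsection{Control Design Strategy}
Let $G_\C$ be a design graph with adjacency matrix $(s^\C_{ij})$. Subcontroller $i$ \emph{knows} subsystem $j$ if $s^\C_{ij}\neq0$. The graph is \emph{complete} if every subcontroller knows every subsystem, and \emph{covering} if every subsystem is known to some subcontroller. The graph with self-loops only is covering.

A design strategy $\Gamma$ assigns a controller $\Gamma(P)$ to each trajectory $P$. It belongs to $\C$ if each $u_i(k)$ is a Borel function of $x(0),\dots,x(k)$ and of the trajectories of the subsystem models known to $i$. This allows advance knowledge of those models, and our lower bounds hold in this generality. Our designs use only their current values.

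\subsection{Performance Metric}
The cost of a controller is
$$
J_P(\mathbf{K})=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\big[x(k)^\top Qx(k)+u(k)^\top Ru(k)\big].
$$
Two preliminary lemmas identify the optimal cost under full model information. The first is a version of the classical result on slowly varying systems~\cite{Desoer}.

\begin{lem}\label{lem:slow}
Under Assumption~\ref{asm:1}, there are $\delta_1>0$ and $\gamma\in(0,1)$ with the following property. Suppose that, on an interval of times, $\|P(k+1)-P(k)\|\le\delta_1$ and $\|M(k)-\bF(P(k))\|\le\delta_1$. Then $\|M(k+j-1)\cdots M(k)\|\le C\gamma^j$ within that interval.
\end{lem}

\begin{pf} See Appendix~\ref{app:slow}. \QED\end{pf}

\begin{lem}\label{lem:bench}
Under Assumption~\ref{asm:1}, there is $\delta_0\in(0,\delta_1]$ with the following property. Let $0<\delta\le\delta_0$, and let $\|P(k+1)-P(k)\|\le\delta$ for $k\ge k_0$. Then there are a number $J_P^*\in[\trace Q,C]$ and gains $L^*(k)$ with
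$$
\|L^*(k)-\bL(P(k))\|\le C\delta\qquad(k\ge k_0)
$$
such that every controller satisfies, almost surely,
\begin{equation}\label{eq:bench}
J_P^*+c\,\lpow(u-L^*x)\le J_P(\mathbf{K})\le J_P^*+C\,\upow(u-L^*x).
\end{equation}
\end{lem}

\begin{pf} See Appendix~\ref{app:bench}. \QED\end{pf}

Thus $u=L^*x$ is optimal among all controllers, including those designed with the whole trajectory in hand. Its cost $J_P^*$ does not depend on the choice of $\delta$. Observability gives $Q\ne0$, so $J_P^*\ge\trace Q>0$. For a constant plant, $J_P^*=\trace\bX(P)$.

\begin{defn}
Let $\omega(1)\le\delta_0$. The \emph{competitive ratio} of $\Gamma$ and its best value are
$$
r_\omega(\Gamma)=\sup_{P\in\mathcal{T}_\omega}\esssup\frac{J_P(\Gamma(P))}{J_P^*},\qquad r_\omega^*=\inf_{\Gamma\in\C}r_\omega(\Gamma).
$$
The essential supremum is over the noise. No trajectory is excluded.
\end{defn}

We measure the distance from frozen-time optimal feedback by
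$$
d(k)=u(k)-\bL(P(k))x(k).
$$
Then $x(k+1)=\bF(P(k))x(k)+B(k)d(k)+w(k)$. If the increments of $P$ are at most $\delta_1$, Lemma~\ref{lem:slow} and Young's inequality give
\begin{equation}\label{eq:energy}
\|x\|_T\le C(\|d\|_T+\|w\|_T).
\end{equation}
If the increments are small only from some time on, this holds with an added term that does not depend on $T$. Hence, under the hypotheses of Lemma~\ref{lem:bench}, almost surely
\begin{equation}\label{eq:reduce}
J_P(\mathbf{K})\le J_P^*+C\big(\upow(d)+\delta^2\big).
\end{equation}

\section{Main Results}\label{sec:results}
We define two strategies, $\Gamma_4^*$ and $\Gamma_2^*$. The first uses no model information. The second requires a covering design graph; for each row of $P$ we fix a subcontroller that knows it and call it the \emph{sender} of that row. Neither strategy uses the set $\p$.

Both strategies work in consecutive cycles $\nu=0,1,\dots$, described in Algorithm~\ref{alg:1}. Cycle $\nu$ has an integer parameter $h_\nu$. A \emph{schedule} is a nondecreasing sequence $(h_\nu)$ with $h_0\ge(n+1)(n+m)$ and $h_{2\nu}\le2h_\nu$. Its limit is denoted by $H\le\infty$.

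A cycle that starts at time $t$ with parameter $h$ lasts $h^4$ steps unless it is interrupted. It opens with an experiment of length $\ell=m(n+1)$, based on the pulses
$$
v((q-1)(n+1))=e_q\quad(1\le q\le m),\qquad v(\tau)=0\mbox{ otherwise}.
$$
This produces an estimate $\hat P=[\hat A\;\hat B]$. The gain in use is $\hat L=\bL(\hat P)$ if $\hat P$ is regular and $\|\bL(\hat P)\|\le h$, and $\hat L=0$ otherwise.

For $p=2$, the cycle also contains signaling \emph{rounds} $j=1,\dots,h^2-1$. Round $j$ consists of $\ell'=n(n+m)$ consecutive time \emph{slots} starting at $t+jh^2$, one for each entry $(\alpha,\beta)$ of $P$. In its slot, the sender transmits the magnified error of the common estimate of that entry.

\begin{algorithm}[t]
\caption{One cycle of $\Gamma_p^*$, with start time $t$ and parameter $h$.}\label{alg:1}
\begin{algorithmic}[1]
\State $\rho\gets1+|x(t)|$.
\For{$k=t,\dots,t+h^4-1$}
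\If{$|x(k)|>h^2\rho$}
\State Interrupt the cycle. The next cycle starts at time $k$.
\ElsIf{$k<t+\ell$}
\State $u(k)\gets h\rho\,v(k-t)$.
\State After the last such step, $\hat P\gets[x(t+1)\cdots x(t+\ell)]\,[z(t)\cdots z(t+\ell-1)]^\dagger$.
\ElsIf{$p=2$ and $k$ is a slot of entry $(\alpha,\beta)$}
\State Among the inputs of the sender of row $\alpha$, let $q$ be the first one that maximizes $|\hat Be_q|$. Put $\hat b=\hat Be_q$.
\State $u(k)\gets\hat Lx(k)+h\rho\,\sat\big(P_{\alpha\beta}(k)-\hat P_{\alpha\beta}\big)e_q$.
\State $\Xi_{\alpha\beta}\gets\hat b^\top\big(x(k+1)-(\hat A+\hat B\hat L)x(k)\big)/(h\rho|\hat b|^2)$, or $0$ if $\hat b=0$.
\State After the last slot of the round, $\hat P\gets\hat P+\Xi$.
\Else
\State $u(k)\gets\hat Lx(k)$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The quantities $t$, $\rho$, $\hat P$, $\hat L$ and $\Xi$ are functions of the state history, so all subcontrollers agree on them. Model information enters only through the sender's own input in a slot. Therefore $\Gamma_p^*\in\C$.

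\begin{rmk}
The two exponents have a simple explanation. An error of order $1/h$ in the estimate costs $h^{-2}$ per step. An experiment with this accuracy costs $h^2$, so it can be afforded once every $h^4$ steps. A signaling round restores the same accuracy at constant cost, so it can be afforded once every $h^2$ steps. In either case the plant must move by at most about $1/h$ between updates, which is equation~\eqref{eq:sigma}.
\end{rmk}

In the next three statements, either $p=4$ and Assumption~\ref{asm:1} holds, or $p=2$, the design graph is covering, and Assumptions~\ref{asm:1} and~\ref{asm:2} hold.

\begin{lem}\label{lem:cycle}
Consider a cycle of $\Gamma_p^*$ with start time $t$ and parameter $h$. Let $t'$ be the start of the next cycle, and put
$$
\rho'=1+|x(t')|,\qquad D=\sum_{k=t}^{t'-1}|d(k)|^2,\qquad W=\max_{t\le k<t+h^4}|w(k)|.
$$
Then $\rho'\le Ch^3\rho+W$. Moreover, there is an integer $h_*$, depending only on the dimensions, $\p$, $Q$ and $R$, such that the following holds. If $h\ge h_*$, and $\|P(k)-P(l)\|\le1/h$ whenever $k,l\ge t$ and $|k-l|\le h^p$, then
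\begin{align}
\Prob\{t'=t+h^4\mid\F_t\}&\ge3/4,\label{eq:c1}\\
\E\{\rho'^4\mid\F_t\}^{1/4}&\le\rho/2+C,\label{eq:c2}\\
\E\{D^2\mid\F_t\}^{1/2}&\le Ch^2\rho^2.\label{eq:c3}
\end{align}
\end{lem}

\begin{pf} See Appendix~\ref{app:cycle}. \QED\end{pf}

We enlarge $h_*$ so that $h_*>1/\delta_0$ and $h_*\ge(n+1)(n+m)$. The main theorem is as follows.

\begin{thm}\label{thm:upper}
Let the schedule have limit $H\in[h_*,\infty]$. Let $P$ be a trajectory in $\p$ such that, for all sufficiently large $\nu$,
\begin{equation}\label{eq:drift}
\|P(k)-P(l)\|\le1/h_\nu\qquad\mbox{whenever }k,l\ge\nu\mbox{ and }|k-l|\le h_\nu^p .
\end{equation}
Then, almost surely,
$$
J_P^*\le J_P(\Gamma_p^*(P))\le J_P^*+C/H^2 .
$$
\end{thm}

\begin{pf}
Attach the index $\nu$ to the quantities of cycle $\nu$, and let $\mathcal{G}_\nu=\F_{t_\nu}$. Every cycle has at least one step, so $t_\nu\ge\nu$. Hence \eqref{eq:c1}--\eqref{eq:c3} hold for all $\nu$ beyond a deterministic index $\nu_0$.

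\Item{1}{The scales $\rho_\nu$}
The first bound of Lemma~\ref{lem:cycle} shows that $\E\rho_{\nu}^4<\infty$ for each $\nu$. By~\eqref{eq:c2} and Minkowski's inequality, $\sup_\nu\E\rho_\nu^4<\infty$. The martingale differences $\rho_{\nu+1}^2-\E\{\rho_{\nu+1}^2\mid\mathcal{G}_\nu\}$ are therefore bounded in $L^2$, and their averages tend to zero almost surely. For $\nu\ge\nu_0$, \eqref{eq:c2} also gives $\E\{\rho_{\nu+1}^2\mid\mathcal{G}_\nu\}\le\rho_\nu^2/2+C$. Summing,
$$
\sum_{\nu\le\mu}\rho_\nu^2\le\frac12\sum_{\nu\le\mu}\rho_\nu^2+C\mu+o(\mu).
$$
Thus, almost surely, $\sum_{\nu\le\mu}\rho_\nu^2\le C\mu$ for all large $\mu$.

\Item{2}{The accumulated deviation}
By~\eqref{eq:c3} and Item~1, the variables $D_\nu/h_\nu^2$, $\nu\ge\nu_0$, are bounded in $L^2$. Their conditional means given $\mathcal{G}_\nu$ are at most $C\rho_\nu^2$. The strong law and the monotonicity of the schedule give, almost surely for large $\mu$,
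$$
\sum_{\nu\le\mu}D_\nu\le h_\mu^2\sum_{\nu\le\mu}\frac{D_\nu}{h_\nu^2}\le C\mu h_\mu^2 .
$$

\Item{3}{The elapsed time}
By~\eqref{eq:c1} and the strong law, almost surely for large $\mu$ at least $\mu/4$ of the cycles with $\mu/2\le\nu<\mu$ have full length. Each of them has $h_\nu\ge h_\mu/2$. Hence $t_\mu\ge\mu h_\mu^4/64$.

\Item{4}{The cost}
For $t_\mu<T\le t_{\mu+1}$ with $\mu$ large, Items~2 and~3 give $\|d\|_T^2/T\le C/h_\mu^2$. So $\upow(d)\le C/H^2$ almost surely. By~\eqref{eq:drift}, Lemma~\ref{lem:bench} applies with any $\delta\in(1/H,\delta_0]$. Letting $\delta$ decrease to $1/H$ along a sequence in~\eqref{eq:reduce} proves the upper bound. The lower bound is part of~\eqref{eq:bench}. \QED
\end{pf}

\begin{cor}\label{cor:upper}
{\rm(i)} Let $\varepsilon(k)\ge0$ be nonincreasing with limit zero. There is a schedule, depending only on this sequence and on $n,m$, such that $J_P(\Gamma_p^*(P))=J_P^*$ almost surely for every trajectory in $\p$ with $\|P(k+1)-P(k)\|\le\varepsilon(k)$ for all $k$.

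{\rm(ii)} If $\sigma_p(\omega)\le1/h_*$, the constant schedule $h_\nu=\lfloor1/\sigma_p\rfloor$ gives
$$
r_\omega(\Gamma_p^*)\le1+C\sigma_p^2 .
$$
\end{cor}

\begin{pf}
For (i), start from $h_0=(n+1)(n+m)$. Put $h_\nu=h_{\nu-1}+1$ if $\nu$ is a power of two and $(h_{\nu-1}+1)^5\varepsilon(\nu)\le1$, and $h_\nu=h_{\nu-1}$ otherwise. This is a schedule with $H=\infty$. After its first increase, $h_\nu^5\varepsilon(\nu)\le1$, which implies~\eqref{eq:drift}. For (ii), note that $\omega(H^p)\le\omega(\sigma_p^{-p})=\sigma_p\le1/H$ and $1/H\le2\sigma_p$, and recall that $J_P^*\ge\trace Q$. \QED
\end{pf}

Take $\varepsilon(k)=0$, $p=4$ and $\p=\{P\}$ in part~(i). Since $\Gamma_4^*$ does not use $\p$, one strategy is optimal for every regular constant plant and every design graph. The assumptions of~\cite{FJ} make almost every plant regular, so its main theorem follows. In general, the trajectories in part~(i) need not converge.

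We next show that the orders in part~(ii) cannot be improved. Fix $P_0\in\p$ and a direction $\Delta=[\Delta_A\;\Delta_B]$ such that $P_0+\theta\Delta\in\p$ for all small $|\theta|$. Let $\dot L$ be the derivative of $\bL(P_0+\theta\Delta)$ at $\theta=0$.

\begin{thm}\label{thm:lower}
Let Assumption~\ref{asm:1} and one of the following conditions hold.
\begin{itemize}
\item[\rm(a)] We have $p=2$. For some $i$, the direction $\Delta$ vanishes on all block rows known to subcontroller $i$, and $\bT_i\dot L\ne0$.
\item[\rm(b)] We have $p=4$. The direction $\Delta$ vanishes on every block row known to any subcontroller, $\dot L\neq0$, and $\Delta_A+\Delta_B\bL(P_0)=0$.
\end{itemize}
Then there are $c,\sigma_*>0$ such that, whenever $\sigma_p(\omega)\le\sigma_*$, every $\Gamma\in\C$ has a trajectory $P\in\mathcal{T}_\omega$ on which
$$
J_P(\Gamma(P))\ge J_P^*+c\,\sigma_p^2\qquad\mbox{almost surely}.
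$$
In particular, $r_\omega^*\ge1+c\sigma_p^2$. In case {\rm(b)}, this remains true if inputs are observed.
\end{thm}

\begin{pf}
Normalize $\|\Delta\|=1$ and write $\sigma=\sigma_p$. In case~(b), fix $i$ with $\bT_i\dot L\ne0$. We take $\sigma_*\le1/2$ as small as needed.

\Item{1}{A family of trajectories}
Let $M$ be the least multiple of four with $M\ge\sigma^{-p}$, so that $M\le2\sigma^{-p}$. Let $a=\kappa\sigma$, where $\kappa\in(0,1]$ is chosen in Item~2. Divide time into blocks $I_j=[jM,(j+1)M)$. For signs $\xi_j\in\{-1,1\}$ and $k\in I_j$, put
$$
\lambda(k)=\frac{\min\{k-jM,(j+1)M-k\}}{M},\qquad P(k)=P_0+a\,\xi_j\lambda(k)\Delta .
$$
Then $\|P(k)-P(l)\|\le a\min\{|k-l|/M,1\}$. Concavity and~\eqref{eq:sigma} give $\omega(t)\ge\sigma\min\{t\sigma^p,1\}$, so $P\in\mathcal{T}_\omega$.

Let the signs be independent, uniform and independent of the noise, and let $\Prob$ be the joint law. The input $u_i(k)$ is a function of $x(0),\dots,x(k)$ that does not depend on $\xi$. In case~(b) this is true of the entire input $u(k)$; if inputs are observed, it follows by induction on $k$. Let $\hat\xi_j$ minimize, with ties resolved in favor of $+1$,
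$$
S_j(s)=\sum_{k\in I_j}\big|u_i(k)-\bT_i\bL(P_0+a\,s\lambda(k)\Delta)x(k)\big|^2,\qquad s\in\{-1,1\}.
$$
Thus $\hat\xi_j$ is a function of the state path alone. For $T=\nu M$, let $U_\nu$ be the number of $j<\nu$ with $\hat\xi_j\ne\xi_j$.

\Item{2}{A small deviation forces many wrong signs}
Consider the event
$$
\mathcal{E}_\nu=\big\{\|d\|_T^2\le a^2T,\ \ \|w\|_T^2\le2nT,\ \ U_\nu\le\nu/4\big\}.
$$
On this event, \eqref{eq:energy} gives $\|x\|_T^2\le CT$.

Define a reference law $\mathbb{Q}$ for $(\xi,x(0),\dots,x(T))$ as follows. The signs are uniform and independent of the state path, and $x(k+1)$ is conditionally Gaussian with unit covariance and mean $f(k)$. We take $f(k)=\bF(P_0)x(k)$ in case~(a) and $f(k)=P_0z(k)$ in case~(b). In both cases $f(k)$ depends only on the state path. With $\eta(k)=P(k)z(k)-f(k)$, we have
$$
\log\frac{d\Prob}{d\mathbb{Q}}=\sum_{k<T}\eta(k)^\top w(k)+\frac12\|\eta\|_T^2 .
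$$

In case~(a), $\eta(k)=(\bF(P(k))-\bF(P_0))x(k)+B(k)d(k)$, so $|\eta|\le C(a|x|+|d|)$. In case~(b), $\eta(k)=a\xi_j\lambda(k)\Delta_B(u(k)-\bL(P_0)x(k))$, so $|\eta|\le Ca(a|x|+|d|)$. In either case, on $\mathcal{E}_\nu$,
$$
\|\eta\|_T^2\le Ca^pT\le2C\kappa^p\nu ,
$$
with $C$ independent of $\kappa$. Fix $\kappa$ so that the right-hand side is at most $\nu/32$.

Under $\Prob$, the variable $\exp(\sum_{k<T}\eta(k)^\top w(k)-\frac12\|\eta\|_T^2)$ has mean one. So its exponent exceeds $\nu/32$ with probability at most $e^{-\nu/32}$. On the rest of $\mathcal{E}_\nu$ we have $d\Prob/d\mathbb{Q}\le e^{\nu/16}$. Under $\mathbb{Q}$, the count $U_\nu$ is binomial with parameters $\nu$ and $1/2$, and Hoeffding's inequality gives $\mathbb{Q}\{U_\nu\le\nu/4\}\le e^{-\nu/8}$. Therefore
$$
\Prob(\mathcal{E}_\nu)\le e^{-\nu/32}+e^{-\nu/16}.
$$
By the Borel--Cantelli lemma and the law of large numbers for $|w(k)|^2$, almost surely for all large $\nu$,
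\begin{equation}\label{eq:either}
\|d\|_T^2>a^2T\qquad\mbox{or}\qquad U_\nu>\nu/4 .
\end{equation}

\Item{3}{Wrong signs are costly}
Define the deterministic matrices
$$
G(k)=\bT_i\big[\bL(P_0+a\lambda(k)\Delta)-\bL(P_0-a\lambda(k)\Delta)\big].
$$
If $\hat\xi_j\neq\xi_j$, then $S_j(\xi_j)\ge S_j(-\xi_j)$, and hence
$$
\sum_{k\in I_j}|d(k)|^2\ge S_j(\xi_j)\ge\frac{S_j(1)+S_j(-1)}2\ge\frac14\sum_{k\in I_j}|G(k)x(k)|^2 .
$$
At least half of the times in each block have $\lambda(k)\ge1/4$. At these times $\|G(k)\|\ge ca$, because $\bT_i\dot L\ne0$ and $a$ is small.

Let $y(k)$ be a unit right singular vector of $G(k)$ for its largest singular value, so that $|G(k)x(k)|\ge\|G(k)\|\,|y(k)^\top x(k)|$. Given $\xi$ and $\F_{k-1}$, the variable $y(k)^\top x(k)$ is Gaussian with variance one. It lies in $[-1/16,1/16]$ with conditional probability less than $1/20$. By the strong law, almost surely for large $T$ this happens at no more than $T/16$ times $k<T$.

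If $U_\nu>\nu/4$, the blocks with wrong signs contain at least $T/8$ times with $\lambda(k)\ge1/4$. At least $T/16$ of these satisfy $|G(k)x(k)|\ge ca/16$. Together with~\eqref{eq:either}, this gives a constant $c_1>0$ such that $\lpow(d)\ge c_1^2a^2$ almost surely. By Fubini's theorem, we can fix a sign sequence for which this holds almost surely in the noise.

\Item{4}{The cost}
Apply Lemma~\ref{lem:bench} to the resulting trajectory with $\delta=a/M$ and $k_0=0$. By~\eqref{eq:energy},
$$
\|u-L^*x\|_T\ge\|d\|_T-\frac{Ca}{M}\|x\|_T\ge\Big(1-\frac{Ca}{M}\Big)\|d\|_T-\frac{Ca}{M}\|w\|_T .
$$
Since $M\ge\sigma_*^{-p}$ is large, $\lpow(u-L^*x)\ge c_1^2a^2/4$. The claim follows from~\eqref{eq:bench}, and the bound on $r_\omega^*$ from $J_P^*\le C$. \QED
\end{pf}

The two theorems classify all design graphs when every entry of the model can vary. We write $\asymp$ for equality up to positive factors that do not depend on $\omega$.

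\begin{cor}\label{cor:class}
Let Assumptions~\ref{asm:1} and~\ref{asm:2} hold, and let $\p$ have nonempty interior in $\mathbb{R}^{n\times(n+m)}$. For every modulus with $\sigma_4(\omega)$ sufficiently small:
\begin{itemize}
\item[\rm(i)] if the design graph is complete, then $r_\omega^*-1\le C\omega(1)^2$;
\item[\rm(ii)] if it is covering but not complete, then $r_\omega^*-1\asymp\sigma_2^2$;
\item[\rm(iii)] if it is not covering, then $r_\omega^*-1\asymp\sigma_4^2$.
\end{itemize}
If inputs are observed, then {\rm(iii)} is unchanged and the bound in {\rm(i)} holds for every covering graph.
\end{cor}

\begin{pf} See Appendix~\ref{app:class}. \QED\end{pf}

\begin{rmk}
For covering graphs, the order $\sigma_2^2$ is also sharp under sparse plant graphs, apart from a degenerate case. Let $\p$ be convex and satisfy Assumptions~\ref{asm:1} and~\ref{asm:2}. Suppose that two models in $\p$ agree on the rows known to some $i$ but have different gains $\bT_i\bL$. Then condition~{\rm(a)} holds at an interior point of the segment joining them, so $r_\omega^*-1\asymp\sigma_2^2$ for small $\sigma_2$. If there is no such pair, each subcontroller can compute its own part of $\bL(P(k))$, and \eqref{eq:reduce} gives $r_\omega^*-1\le C\omega(1)^2$.
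\end{rmk}

\section{Example}\label{sec:example}
Consider the two-vehicle platoon of~\cite{FJ}, with unit noise covariance, $Q=I$ and $R=I$. The state lists the velocity error of the first vehicle, the spacing error, and the velocity error of the second vehicle. The model is
$$
A=\begin{bmatrix}a_1&0&0\\1&1&-1\\0&0&a_2\end{bmatrix},\qquad
B=\begin{bmatrix}b_1&0\\0&0\\0&b_2\end{bmatrix},\qquad a_i\in[0,1],\quad b_i\in[0.5,1.5].
$$
Vehicle $i$ knows only its own parameters $(a_i,b_i)$. We let the model change by at most $\varepsilon$ per step. The design graph is covering, and Assumptions~\ref{asm:1} and~\ref{asm:2} hold. Corollary~\ref{cor:upper} therefore gives the ratio $1+O(\varepsilon^{2/3})$.

To see that this is optimal, fix $a_2=0$ and $b_1=b_2=1$, and vary $a_1$. Write $X=\bX(P)$, $L=\bL(P)$ and $\Psi=I+B^\top XB$. Since $A(e_1-e_2)=a_1Be_1$, we have $L(e_1-e_2)=-a_1(I-\Psi^{-1})e_1$. Its second component is
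$$
L_{21}-L_{22}=a_1(\Psi^{-1})_{21}=-a_1X_{31}/\det\Psi .
$$
At $a_1=0$ we have $A=e_2g^\top$ with $g=(1,1,-1)^\top$. The Riccati equation then gives $X=I+\kappa gg^\top$ with $\kappa=e_2^\top(X^{-1}+BB^\top)^{-1}e_2>0$, so $X_{31}\neq0$. Hence the derivative of $\bT_2L$ with respect to $a_1$ is nonzero at $a_1=0$, and also at small positive $a_1$. Condition~(a) of Theorem~\ref{thm:lower} holds with $i=2$. When inputs are hidden, the best competitive ratio of the drifting platoon is therefore $1+\Theta(\varepsilon^{2/3})$.

\section{Conclusion}\label{sec:conclusion}
The competitive ratio one of~\cite{FJ} survives any drift that vanishes at a known rate. Under a small persistent drift, and for model sets with nonempty interior, we found the order of the excess ratio for every incomplete design graph when inputs are hidden. The order is $\varepsilon^{2/5}$ if some subsystem is known to nobody. It is $\varepsilon^{2/3}$ otherwise, provided that every subcontroller can act on the plant. Our designs need a bound on the drift and use occasional large pulses, and we have not optimized the constants. For sparse plant graphs with subsystems known to nobody, Theorem~\ref{thm:lower}(b) gives a sufficient condition for the exponent $2/5$, but a full classification remains open.

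\appendix

\section{Proof of Lemma~\ref{lem:slow}}\label{app:slow}
The matrices $\bF(P)$, $P\in\p$, form a compact set of stable matrices. Their resolvents are uniformly bounded on some circle of radius less than one that encloses all their eigenvalues. By Cauchy's formula, there is $j_0$ with $\|\bF(P)^{j_0}\|\le1/4$ on $\p$. A product of $j_0$ consecutive factors $M(\cdot)$, starting at time $k$, differs from $\bF(P(k))^{j_0}$ by at most $C\delta_1$. For small $\delta_1$ its norm is at most $1/2$. Splitting a long product into such groups proves the lemma with $\gamma=2^{-1/j_0}$.

\section{Proof of Lemma~\ref{lem:bench}}\label{app:bench}
\Item{1}{The Riccati recursion}
For $X\ge0$, let $F_P(X)=(I+BR^{-1}B^\top X)^{-1}A$. Then $F_P(\bX(P))=\bF(P)$ and $\Ric_P(X)=Q+A^\top XF_P(X)$. Direct multiplication gives
$$
\Ric_P(X)-\Ric_P(Y)=F_P(X)^\top(X-Y)F_P(Y).
$$
Write $\bar X(k)=\bX(P(k))$. Fix a horizon $T$, put $X(T)=\bar X(T)$, and solve $X(k)=\Ric_{P(k)}(X(k+1))$ backward. The difference $E(k)=X(k)-\bar X(k)$ satisfies $E(T)=0$ and
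$$
E(k)=F_{P(k)}(X(k+1))^\top\big[E(k+1)+\bar X(k+1)-\bar X(k)\big]\bF(P(k)).
$$
Let $k\ge k_0$, and suppose that $\|E(l)\|\le C_1\delta$ for $k<l\le T$. For $k\le l<T$, the matrix $F_{P(l)}(X(l+1))$ is then within $C(1+C_1)\delta$ of $\bF(P(l))$. So Lemma~\ref{lem:slow} applies to both sequences if $\delta_0$ is small in terms of $C_1$. Unrolling the recursion gives
$$
\|E(k)\|\le C\delta\sum_{j\ge0}\gamma^{2j},
$$
with $C$ independent of $C_1$. Choosing $C_1=C/(1-\gamma^2)$ closes the backward induction.

Let $T\to\infty$ along a diagonal subsequence. We obtain a solution $X(k)\ge Q$ of the recursion for all $k\geq0$, with $\|X(k)-\bar X(k)\|\le C\delta$ for $k\ge k_0$. Define
\begin{gather*}
\Psi(k)=R+B(k)^\top X(k+1)B(k),\qquad L^*(k)=-\Psi(k)^{-1}B(k)^\top X(k+1)A(k),\\
J_P^*=\limsup_{T\to\infty}\frac1T\sum_{k<T}\trace X(k+1).
\end{gather*}
The stated bounds on $L^*$ and $J_P^*$ follow. After decreasing $\delta_0$, Lemma~\ref{lem:slow} also applies to $A(k)+B(k)L^*(k)$ for $k\ge k_0$.

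\Item{2}{The cost identity}
Let $V_T$ be the cost accumulated before time $T$, and let $d^*=u-L^*x$. Completing squares gives
\begin{equation}\label{eq:identity}
V_T+x(T)^\top X(T)x(T)=\sum_{k<T}\big[\trace X(k+1)+d^*(k)^\top\Psi(k)d^*(k)+\mu(k)\big],
\end{equation}
where
$$
\mu(k)=2w(k)^\top X(k+1)P(k)z(k)+w(k)^\top X(k+1)w(k)-\trace X(k+1).
$$
These are martingale differences with conditional variances $O(1+|z(k)|^2)$. Thus $\sum_{k<T}\mu(k)=o(T)$ almost surely on $\{\upow(z)<\infty\}$.

If $\upow(d^*)<\infty$, stability of $A+BL^*$ gives $\upow(z)<\infty$. Dropping the nonnegative terminal term in~\eqref{eq:identity} proves the upper bound in~\eqref{eq:bench}.

\Item{3}{The lower bound}
We may work on the event $J_P(\mathbf{K})<\infty$. For $k\geq k_0$, the $n$-step observability matrix of the time-varying system, starting at time $k$, is within $C\delta$ of that of $P(k)$. The least singular value of the latter is bounded below on $\p$. For small $\delta_0$ we therefore have
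$$
|x(k)|^2\le C\sum_{l=k}^{k+n-1}\big(|Q^{1/2}x(l)|^2+|u(l)|^2+|w(l)|^2\big).
$$
It follows that $\upow(z)<\infty$. Hence each large $T$ has a time $T'\in[T-T^{2/3},T]$ with $|x(T')|^2=O(T^{1/3})$. Using $V_T\ge V_{T'}$ and~\eqref{eq:identity} at $T'$, we get
$$
V_T\ge\sum_{k<T}\trace X(k+1)+\lambda_{\min}(R)\|d^*\|_{T'}^2-o(T).
$$
Divide by $T$ and take the upper limit. Since $T'/T\to1$, this proves the lower bound.

\section{Proof of Lemma~\ref{lem:cycle}}\label{app:cycle}
The start time $t$ is a stopping time. Conditionally on $\F_t$, the vectors $w(t),w(t+1),\dots$ are therefore independent and standard Gaussian. We condition on $\F_t$ throughout and write $[Y]_s$ for the conditional $L^s$ norm of $Y$. Let $\mathcal{W}=\{W\le h^{1/4}\}$. We take $h_*$ as large as needed.

\Item{1}{Large noise}
At every executed step of a cycle, $|x(k)|\le h^2\rho$ and $|u(k)|\le2h^3\rho$. Regardless of the noise and the drift, this gives
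$$
\rho'\le Ch^3\rho+W,\qquad D\le Ch^{10}\rho^2 .
$$
The probability of $\mathcal{W}^c$ is at most $h^4\Prob\{|w(0)|>h^{1/4}\}$, which decays faster than any power of $h$. Also $[W]_8\le Ch^{1/2}$. By H\"older's inequality, for $h\ge h_*$,
\begin{equation}\label{eq:bad}
\Prob\{\mathcal{W}\mid\F_t\}\ge3/4,\qquad[\rho'1_{\mathcal{W}^c}]_4\le\rho/4,\qquad[D1_{\mathcal{W}^c}]_2\le\rho^2 .
\end{equation}
In Items~2 and~3 we work on $\mathcal{W}$.

\Item{2}{The experiment}
For a constant model $P\in\p$, let $x^0$ be the noiseless response to the pulses $v$ from the zero state. Let $Z^0(P)$ be the matrix whose columns stack $x^0(\tau)$ and $v(\tau)$, $0\le\tau<\ell$. It has full row rank. This is a simple instance of the principle in~\cite{WRMD}, and we check it directly.

Suppose that $\phi^\top x^0(\tau)+\psi^\top v(\tau)=0$ for all $\tau<\ell$. Assume inductively that $\phi^\top A^sBe_{q'}=0$ for all $s\ge0$ and $q'<q$. At the time of pulse $q$ the equation reads $\psi_q=0$. At the next $n$ times it reads $\phi^\top A^sBe_q=0$ for $s=0,\dots,n-1$, and the Cayley--Hamilton theorem extends this to all $s$. Thus $\psi=0$, and controllability gives $\phi=0$. By compactness, the least singular value of $Z^0(P)$ is bounded below on $\p$.

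Now let $Z=[z(t)\cdots z(t+\ell-1)]$ be the actual data. After division by $h\rho$, the initial state is at most $1/h$ and the noise is at most $h^{-3/4}$. The model stays within $1/h$ of $P(t)$. Since $\ell$ is fixed,
$$
\|Z/(h\rho)-Z^0(P(t))\|\le Ch^{-3/4},\qquad |x(k)|\le Ch\rho\quad(t\le k\le t+\ell).
$$
So the experiment is not interrupted, $Z$ has full row rank, and $\|Z^\dagger\|\le C/(h\rho)$. Put $Y_0=1+\max_{t\le k<t+\ell}|w(k)|$. The residuals
$$
x(k+1)-P(t)z(k)=(P(k)-P(t))z(k)+w(k)
$$
have norm at most $C\rho Y_0$. The first estimate therefore satisfies
\begin{equation}\label{eq:first}
\|\hat P-P(t)\|\le CY_0/h .
\end{equation}

\Item{3}{Tracking}
If $p=2$, let $Y_j$ be one plus the largest $|w(k)|$ over the slots of round $j$. Put $Y(k)=Y_j$, where $j$ is the number of rounds scheduled to end before time $k$. If $p=4$, put $Y(k)=Y_0$. On $\mathcal{W}$ we have $Y(k)\le2h^{1/4}$. Let $E(k)=P(k)-\hat P$, where $\hat P$ is the estimate in use at time $k$. Let $g(k)=u(k)-\hat Lx(k)$, which vanishes outside the slots.

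We claim that the cycle is not interrupted and that, for a constant $C_1$,
\begin{equation}\label{eq:track}
\|E(k)\|\le C_1Y(k)/h\qquad(t+\ell\le k<t+h^4).
\end{equation}
Until the end of this item, $C$ does not depend on $C_1$, while $h_*$ may.

For $p=4$, the model moves by at most $1/h$ in the whole cycle. For $p=2$, it moves by at most $2/h$ between the first measurement on which an update is based and the last use of the updated estimate. Hence~\eqref{eq:first} proves~\eqref{eq:track} for as long as the first estimate is in use, provided that $C_1$ is large enough.

Suppose that~\eqref{eq:track} holds up to some time. Up to that time $\|E(k)\|\le2C_1h^{-3/4}$. So $\hat L=\bL(\hat P)$, the clipping is inactive, and
\begin{equation}\label{eq:gain}
\|\hat L-\bL(P(k))\|\le C\|E(k)\|,\qquad|g(k)|\le C_1\rho Y(k).
\end{equation}
Lemma~\ref{lem:slow} applies to $A(k)+B(k)\hat L$. Up to and including the following time, it yields
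\begin{equation}\label{eq:state}
|x(k)|\le Ch\rho\,\gamma^{k-t}+C\sum_{l=t+\ell}^{k-1}\gamma^{k-1-l}\big(|g(l)|+|w(l)|\big).
\end{equation}
The right-hand side is less than $h^2\rho$, so there is no interruption. Slots have $k\ge t+h^2$, so in a slot $|x(k)|\le C(1+C_1)\rho h^{1/4}$.

Consider the slot $k$ of entry $(\alpha,\beta)$. Assumption~\ref{asm:2}, compactness and the smallness of $E(k)$ give $|\hat b|\ge c$. Moreover $|B(k)e_q-\hat b|\le\|E(k)\|$, and
$$
x(k+1)-(\hat A+\hat B\hat L)x(k)=h\rho\,E_{\alpha\beta}(k)B(k)e_q+E(k)\begin{bmatrix}I\\ \hat L\end{bmatrix}x(k)+w(k).
$$
Multiplying by $\hat b^\top/(h\rho|\hat b|^2)$, we find
\begin{align*}
|\Xi_{\alpha\beta}-E_{\alpha\beta}(k)|&\le C\|E(k)\|^2+C\,\frac{\|E(k)\|\,|x(k)|+|w(k)|}{h\rho}\\
&\le C(1+C_1)^2h^{-3/2}+C|w(k)|/h\ \le\ C(1+|w(k)|)/h ,
\end{align*}
where the last step uses $h\ge(1+C_1)^4$. The left-hand side is the distance of the updated entry from $P_{\alpha\beta}(k)$. Adding the drift, the estimate produced by round $j$ has error at most $CY_j/h$ throughout its use. This $C$ does not depend on $C_1$. Taking $C_1\ge C$ completes the induction. With~\eqref{eq:bad}, this proves~\eqref{eq:c1}.

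\Item{4}{Moments}
Each $Y(k)$ is one plus the maximum of a bounded number of Gaussian norms, so $[Y(k)]_8\le C$. By~\eqref{eq:gain}, \eqref{eq:state} and Minkowski's inequality,
$$
[x(k)1_{\mathcal{W}}]_8\le C\rho(1+h\gamma^{k-t}).
$$
After the experiment, $|d(k)|\le CY(k)|x(k)|/h+|g(k)|$ on $\mathcal{W}$. Therefore
$$
[d(k)1_{\mathcal{W}}]_4\le C\rho\big(h^{-1}+\gamma^{k-t}+1_{\{k\text{ is a slot}\}}\big).
$$
During the experiment, $|d(k)|\le Ch\rho$ on $\mathcal{W}$. There are $h^4$ steps in all, of which $\ell$ belong to the experiment and at most $\ell'h^2$ are slots. Hence
$$
[D1_{\mathcal{W}}]_2\le\sum_{k=t}^{t+h^4-1}[d(k)1_{\mathcal{W}}]_4^2\le Ch^2\rho^2 .
$$
Together with~\eqref{eq:bad}, this is~\eqref{eq:c3}.

Finally, the last $h^2-\ell'$ steps of a full cycle contain no slot. So~\eqref{eq:state} at $k=t+h^4$ gives
$$
[\rho'1_{\mathcal{W}}]_4\le C+C\rho\big(h\gamma^{h^4}+\gamma^{h^2-\ell'}\big)\le C+\rho/4 .
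$$
Adding~\eqref{eq:bad} proves~\eqref{eq:c2}.

\section{Proof of Corollary~\ref{cor:class}}\label{app:class}
For (i), use $u(k)=\bL(P(k))x(k)$ and apply~\eqref{eq:reduce} with $\delta=\omega(1)$. The upper bounds in (ii) and (iii) are Corollary~\ref{cor:upper}(ii).

For the lower bounds, take an interior point $P_0=(A,B)$ of $\p$ with $A$ invertible. Write $X$, $L$, $F$ for the values of $\bX$, $\bL$, $\bF$ at $P_0$, and let $\Psi=R+B^\top XB$. Both $X$ and $F=(I+BR^{-1}B^\top X)^{-1}A$ are invertible. In (ii), choose a subcontroller $i$ and a row $\alpha$ that it does not know. In (iii), choose a row $\alpha$ that nobody knows, and any $i$. Let $q$ be an input coordinate of $i$, and set
$$
\Delta_B=e_\alpha e_q^\top\Psi,\qquad\Delta_A=-\Delta_BL .
$$
This direction is supported on row $\alpha$ and satisfies $\Delta_A+\Delta_BL=0$. So the derivative of $F$ along it is $B\dot L$. We now differentiate, as in~\cite{SF}, the identities
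$$
X=Q+L^\top RL+F^\top XF,\qquad RL+B^\top XF=0 .
$$
In the first, the terms with $\dot L$ cancel because of the second. This leaves $\dot X=F^\top\dot XF$, so $\dot X=0$. The second then gives $\Psi\dot L=-\Delta_B^\top XF$, that is,
$$
\dot L=-e_qe_\alpha^\top XF .
$$
Hence $\bT_i\dot L\ne0$, and Theorem~\ref{thm:lower} applies: part~(a) for (ii), and part~(b) for (iii), with or without observed inputs.

It remains to treat a covering graph with observed inputs. We use the familiar device of encoding data in small changes of an observed input~\cite{SA}. For each $i$, fix a Borel injection $\psi_i$ into $[0,1]$ of the space of rows known to $i$. At time $k$, subcontroller $i$ applies $\bT_i\bL(P(k-1))x(k)$, taken to be zero at $k=0$. It adds $\psi_i/(k+1)$, evaluated at its current rows, to its first input coordinate.

By induction, everyone knows $P(k-1)$ at time $k$, can subtract the feedback term from $u(k)$, and so knows $P(k)$ at time $k+1$. Lemma~\ref{lem:slow} gives $\upow(x)\le C$ almost surely. Since $|d(k)|\le C\omega(1)|x(k)|+C/(k+1)$, the bound in (i) follows from~\eqref{eq:reduce}.

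\end{document}
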